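# Maximal Extensions of Definable Families of Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dudley observed that every set system of finite Vapnik–Chervonenkis dimension extends to a maximal one with the same domain and the same dimension. We ask whether a definable family has a definable extension of this kind. For semialgebraic families the answer is yes in dimension 1. For every d ≥ 2 we construct a semialgebraic family of plane sets, of VC dimension d, each of whose maximal extensions has a member that is not Lebesgue measurable.

The example comes from a representation theorem. Given d ≥ 2 and a system of Horn rules with one or two premises, we build a class of dimension d whose maximal extensions correspond to the maximal chains of solutions. For d ≥ 3, disjunctive rules are allowed as well.

It follows that Dudley's lemma for dimensions at most 2 is equivalent to the axiom of choice. For each d ≥ 2, maximality is undecidable for semilinear families of dimension d. For each d ≥ 3, it is coNP-complete for finite classes of dimension d.

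## 0.1 Preface

A set system can be as large as its VC dimension permits in two senses. It may attain the bound of Sauer's lemma on every finite set, or it may simply admit no new member without a rise in dimension. Following Johnson [11], we call these properties *S-maximality* and *D-maximality*. They are also known as being maximum and maximal. Dudley [6] noted that Zorn's lemma extends every class of finite VC dimension to a D-maximal class with the same domain and dimension. We call this statement *Dudley's lemma*.

Chapter 4 of [11] studies these notions for definable families. It shows that D-maximality is not first order, because a D-maximal class must be closed in the Tychonov topology, and closedness depends on the model. It also remarks that the extension supplied by Zorn's lemma need not be definable. This leaves a question which does not seem to have been considered:

- Does a definable family always have *some* definable D-maximal extension?

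The real field is the natural test. There the closure of a definable family is definable [5], so the obstruction found in [11] disappears. By [11, Proposition 4.2.2], the closure of an S-maximal family is D-maximal, which settles the question for those families. Results of Dudley and van den Dries also give a positive answer in dimension 1.

We show that the answer is negative in every higher dimension. A closed semialgebraic family may force a nonmeasurable set into each of its D-maximal extensions (Theorem 3.1.1).

Earlier work on D-maximal classes mostly concerns their size and number. Welzl and Woeginger found finite examples that are not S-maximal (see [8]). Balogh, Mészáros and Wagner [2] estimated how many D-maximal classes there are. Frankl, Kiselev, Kupavskii and Patkós [9] proved that for d ≥ 2 their size can be independent of the size of the domain. That paper is the closest to ours in method: it also controls a class through sets on which only one trace is absent, an idea going back to the forbidden labels of [8] (see also [14]). Here such sets are used to prescribe all the extensions of a class.

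Measure-theoretic pathologies of VC classes and their compression schemes appear in [7, 12, 3]. Those examples choose a badly behaved class or scheme. Ours starts from a semialgebraic class and shows that no way of maximizing it behaves well.

# Chapter 1. Introduction

## 1.1 Admissible sets

Let 𝒞 be a class of subsets of Z. The *trace* of f ⊆ Z on T ⊆ Z is f ∩ T. A subset of T is *missing* if it is not the trace of a member of 𝒞, and T is *shattered* if no subset is missing. The largest size of a shattered set is VC(𝒞). Topological terms refer to the product topology on 2^Z.

**Definition** Suppose VC(𝒞) = d < ∞.

1. A set f ⊆ Z is *admissible* if VC(𝒞 ∪ {f}) = d.
2. 𝒞 is *D-maximal* if it contains every admissible set.
3. A *D-maximal extension* of 𝒞 is a D-maximal class on Z, of dimension d, that contains 𝒞.
4. A set of size d + 1 is *critical* if exactly one of its subsets is missing.

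A set is admissible exactly when it does not supply the missing trace on any critical set. In particular, the admissible sets form a closed class.

A *definable family* consists of a definable domain Z and the subsets of Z defined by the instances of one formula. It is *semialgebraic* if the structure is the real field, and *semilinear* if the structure is (ℝ, <, +, 1).

## 1.2 Dimension one

This section is essentially Dudley's description of classes of dimension 1 by trees [6]. We include the argument because it is used again in Chapter 2.

**Definition** A *forest order* is a partial order in which every set x↑ = {y : y ≥ x} is a chain. A *branch* is an upward closed chain, possibly empty.

**Lemma 1.2.1.** *The traces of the branches on a finite set T are ∅ and the sets x↑ ∩ T for x ∈ T. On a nonempty domain, the branches form a D-maximal class of dimension 1.*

*Proof.* If a branch meets T, its trace is x↑ ∩ T, where x is its least point in T. Each x↑ is a branch.

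Consequently every pair {x, y} is critical. The missing subset is {x} if x < y, and {x, y} if the points are incomparable. A set avoiding all these traces is a branch. ∎

**Proposition 1.2.2.** *In ZF, a class of VC dimension 1 on a linearly ordered domain has a D-maximal extension. A family of VC dimension 1 definable in an o-minimal expansion of the real field has a definable D-maximal extension.*

*Proof.* After taking symmetric differences with one member, we may assume ∅ ∈ 𝒞. Write x ≼ y if x = y, or if x lies in some member and every member containing x contains y. This is a preorder. Two points in a common member are comparable, since otherwise they would be shattered.

Break ties with the given linear order. The result is a forest order, and every member of 𝒞 is a branch. Lemma 1.2.1 gives the extension.

In the definable case, break ties lexicographically. By Lemma 1.2.1, the class of branches is the closure of the definable family {∅} ∪ {x↑ : x ∈ Z}. Van den Dries [5] proves that, in an o-minimal expansion of the real field, the Tychonov closure of a definable family is a definable family. ∎

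# Chapter 2. Prescribing the extensions

## 2.1 Introduction

**Definition** A *rule system* on a nonempty set V is a set of expressions

u → w,  u ∧ v → w,  u → v ∨ w,

where the letters in each expression are distinct elements of V. The system is *Horn* if it has no rule of the third kind. A *solution* is a set S ⊆ V that makes every rule true when each letter v is read as "v ∈ S".

The sets ∅ and V are always solutions. Chains of sets are understood with respect to inclusion.

**Theorem 2.1.1 (ZF).** *Let d ≥ 2. Take a rule system on a linearly ordered set V, and assume it is Horn if d = 2. There are disjoint sets B, P, O with |B| = d, a surjection π : O → V, and a closed class 𝒞 of VC dimension d on Z = B ∪ P ∪ O with the following properties, where Ŝ = P ∪ π⁻¹(S).*

1. *The members of 𝒞 disjoint from B are P and P ∪ O.*
2. *The admissible sets are the members of 𝒞 and the sets Ŝ, for S a solution.*
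3. *For a set 𝒦 of solutions, 𝒞 ∪ {Ŝ : S ∈ 𝒦} has VC dimension d if and only if 𝒦 is a chain.*

*Hence the D-maximal extensions of 𝒞 correspond bijectively to the maximal chains of solutions. The class 𝒞 is itself D-maximal if and only if ∅ and V are the only solutions.*

We give one construction for d = 2 and another for d ≥ 3. Both are verified in the same way.

Put X = P ∪ O. Call a missing subset of T *excluded* if it is not the trace of Ŝ for any solution S. A missing subset is automatically excluded if it meets B or omits a point of T ∩ P. Call T *safe* if it has an excluded subset, or two missing subsets neither of which contains the other. Adding the sets Ŝ for a chain of solutions cannot shatter a safe set.

In each construction (1) will be evident and B will be shattered. We shall prove three claims.

**Claim 1.** Every set of size d + 1 is safe.

**Claim 2.** An admissible set meeting B belongs to 𝒞. An admissible set disjoint from B is Ŝ for a solution S.

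**Claim 3.** If S₁ and S₂ are incomparable solutions, then 𝒞 ∪ {Ŝ₁, Ŝ₂} shatters a set of size d + 1.

Claim 1 gives VC(𝒞) = d, the admissibility of each Ŝ, and the "if" part of (3). Claims 2 and 3 give the rest of (2) and (3). Finally, 𝒞 consists of P, X and the admissible sets meeting B, so it is closed.

## 2.2 Dimension two

### 2.2.1 The construction

The set O is a disjoint union of partially ordered sets called *cells*. Each of its points is also assigned to a *column* (v, j) ∈ V × {0, 1}, and π sends it to v. The cells are as follows.

- **(i)** For each (v, j), a point t_{v,j} of column (v, j) below a point s_{v,1−j} of column (v, 1 − j).
- **(ii)** For each rule u → w, a point of column (u, 0) below a point of column (w, 1).
- **(iii)** For each rule u ∧ v → w, two incomparable points, of columns (u, 0) and (v, 0), below a point of column (w, 0).
- **(iv)** One further cell, the *ladder*. It has a point h_v in each column (v, 0) and is ordered like V.

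A cell meets a column at most once. Order each column (v, j) linearly, with s_{v,j} least and t_{v,j} greatest. For the points in between, use a lexicographic ordering of the cells derived from the order of V.

The set P consists of a point p_κ for each cell κ, two points q₀ and q₁, and any desired set of *spare points*. Define two forest orders on X.

- The order ≤₁ consists of the orders of the cells, with p_κ placed above κ.
- The order ≤₂ consists of the orders of the columns, with q_j placed above all the columns (v, j).

No two distinct points are comparable in both orders. The points of P are maximal in both.

Let 𝒜_i be the class of ≤_i-branches, and let B = {b₁, b₂}. The members of 𝒞 are

{b_i} ∪ A for A ∈ 𝒜_i;  B;  B ∪ {p} for p ∈ P;  P;  X.

### 2.2.2 Verification

*Proof of Claim 1.* We compute the traces on each triple T using Lemma 1.2.1.

**(a)** T = {b₁, b₂, x}. This triple is critical. Its missing subset is T if x ∈ O, and ∅ if x ∈ P. Either is excluded.

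**(b)** T = {b_i, x, y} with x, y ∈ X. The members containing b_i induce exactly 𝒜_i on X. So exactly one subset containing b_i is missing, and it is excluded. It is {b_i, x} if x <_i y, and T if x and y are ≤_i-incomparable.

If x and y are incomparable in the other order, the members omitting b_i give ∅, {x}, {y} and {x, y}. In that case T is critical.

**(c)** T ⊆ P. Every two-element subset is excluded.

**(d)** T = {p, p′, x} with p, p′ ∈ P and x ∈ O. If p is above x in neither order, then {p, x} is excluded, and similarly for p′. Otherwise p and p′ are above x in different orders, and {x} is excluded.

**(e)** T = {p, x, y} with p ∈ P and x, y ∈ O. If x and y are incomparable in both orders, then {x, y} is excluded.

Suppose x <_i y, and put k = 3 − i. If x <_i p, then {x, y} is excluded. If x <_k p, then {x} is excluded.

In the remaining case p is above x in neither order. The sets ∅, {p}, {x}, {y}, {x, y} and T are then traces, and {p, x} is missing. There are two possibilities.

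- **(e1)** If y <_k p, then {p, y} is a trace, so T is critical. When i = 2 we have π(x) = π(y). When i = 1, the points x and y lie below different q_j, so they form a cell of kind (i) or (ii). In each case a solution containing π(x) contains π(y). Thus {p, x} is excluded.
- **(e2)** Otherwise the missing subsets are exactly {p, x} and {p, y}.

**(f)** T ⊆ O. A two-element subset can be a trace only if its points are comparable in one of the orders. If at most one pair is comparable, then two pairs are missing. If T is a chain in one order, then only its top pair is a trace, and again two pairs are missing.

Otherwise T = {x, y, z}, where y is comparable to both x and z, and T is a chain in neither order. The two comparabilities cannot both come from ≤₂, since columns are chains.

- **(f1)** If both come from ≤₁, then T is a cell of kind (iii) with top point y. The three singletons are traces of 𝒜₂, and {x, y} and {y, z} are traces of 𝒜₁. So T is critical with missing subset {x, z}. The rule of the cell excludes this subset.
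- **(f2)** Otherwise, say x and y share a cell, while y and z share a column. Then x and z share neither, since a cell meets a column at most once. So {x, z} is missing. It is excluded because π(y) = π(z). ∎

*Proof of Claim 2.* Let f be admissible, and put A = f ∩ X.

Suppose b_i ∈ f. By (b), A is upward closed in ≤_i, and any two of its points are comparable in at least one order. In particular |A ∩ P| ≤ 1. To show A ∈ 𝒜_i, it remains to rule out points x <_{3−i} y in A. Such an x lies in O.

Let i = 1. Then A contains the point p_κ above x. Either y is some q_j, or y lies in another cell κ′ and A contains p_{κ′}. Both contradict |A ∩ P| ≤ 1.

Let i = 2. Then A contains the point q_j above x, so y is not p_κ. Hence y lies in O, in a different column from x. So A contains the greatest points of two different columns. These lie in different cells, and are therefore incomparable in both orders, a contradiction.

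Thus A ∈ 𝒜_i, and f ∈ 𝒞 if f ∩ B = {b_i}. If B ⊆ f, then (a) also gives A ⊆ P, so again f ∈ 𝒞.

Now suppose f ∩ B = ∅. By (a), P ⊆ f. By (e1), x ∈ f implies y ∈ f in each of these situations:

- x is below y in a column (take the p_κ above y);
- x is below y in a cell of kind (i) or (ii) (take the q_j above y).

These implications lead from each point of column (v, j) to t_{v,j}, from there to s_{v,1−j}, and from there to each point of column (v, 1 − j). So f contains all of π⁻¹(v) or none of it. Therefore f = Ŝ for some S ⊆ V. The cells of kind (ii), together with (f1), show that S is a solution. ∎

*Proof of Claim 3.* Take v ∈ S₁ ∖ S₂ and w ∈ S₂ ∖ S₁. The triple {q₁, h_v, h_w} falls under (e2). The sets Ŝ₁ and Ŝ₂ supply its two missing subsets. ∎

## 2.3 Higher dimensions

Now let d ≥ 3.

### 2.3.1 The construction

The set O contains a point h_v for each v ∈ V. It also contains two points o_{ρ,v} and o′_{ρ,v} whenever v occurs in a rule ρ. The map π sends all of these to v. We impose the following *constraints* on O:

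- the rules h_v → o_{ρ,v}, o_{ρ,v} → o′_{ρ,v} and o′_{ρ,v} → h_v;
- each rule ρ, with every letter v replaced by o_{ρ,v};
- for each v < w, a *comparison*, which involves the two points h_v and h_w.

A subset of O satisfies the rules in this list exactly when it is π⁻¹(S) for a solution S.

Complete the points of each constraint to a *block* G of size d + 1, using new points private to that constraint. Distinct blocks share at most one point. Let P consist of the private points and any desired set of spare points.

The *banned* subsets of a block G are:

- G ∖ {z}, for a rule x → z or x ∧ y → z;
- G ∖ {y, z}, for a rule x → y ∨ z;
- G ∖ {h_v} and G ∖ {h_w}, for a comparison.

A set containing P violates a rule exactly when its trace on the block of that rule is banned.

An *exchange* is a pair (R, E) with R ⊂ E, |R| = d − 1 and |E| = d. Replacing R by E along an induced matching is a device used in [1, 2] to produce many classes of a given dimension. We use d such matchings, indexed by i = 1, …, d.

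- If G does not come from a disjunctive rule, list its unbanned d-subsets as E₁, …, E_m. Here m ≤ d. Assign to index i one exchange (R_i, E_i), for i ≤ m.
- If G comes from x → y ∨ z, write R = G ∖ {y, z} = {r₂, …, r_d}. Assign (R, R ∪ {y}) to index 1. Assign both (R, R ∪ {z}) and (G ∖ {r_i, z}, G ∖ {r_i}) to each index i ≥ 2. Call R ∪ {z} *exceptional*.

The finitely many choices are made once for each shape of constraint. If (R, E) has index i, we say that R is *removed* and E is *added* at i. Inspection within a block, together with d − 1 ≥ 2, gives:

> If (R, E) and (R′, E′) have the same index and R ⊆ E′, then they are equal.

Let 𝒜_i consist of the sets added at i and the subsets of X of size at most d − 1 that are not removed at i. The displayed property determines its traces on a finite T ⊆ X.

> (∗) A set τ ⊆ T with |τ| ≤ d − 1 fails to be a trace of 𝒜_i exactly when index i has an exchange (τ, E) with E ⊆ T. A larger τ is a trace exactly when it is added at i.

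Let B = {b₁, …, b_d}. The members of 𝒞 are:

- the sets {b_i} ∪ A, for A ∈ 𝒜_i;
- the sets of size at most d with at least two points in B;
- the sets B ∪ {p}, for p ∈ P;
- P and X.

Members of the second and third kinds have at most d − 2 points in X. Their parts in X therefore belong to every 𝒜_i.

### 2.3.2 Verification

*Proof of Claim 1.* Consider J ∪ T, where J ⊆ B, T ⊆ X and |J| + |T| = d + 1.

**(a)** 2 ≤ |J| ≤ d − 1. The whole set is missing. Every proper subset with at least two points in J belongs to 𝒞. Since |T| < d, each 𝒜_i shatters T by (∗). This supplies the subsets with one point in J. Taking b_i ∉ J, it also supplies those with none. So J ∪ T is critical, and its missing subset is excluded.

**(b)** J = B and T = {x}. This set is critical. Its missing subset is B ∪ {x} if x ∈ O, and ∅ if x ∈ P. Either is excluded.

**(c)** J = {b_i}. By (∗), exactly one subset containing b_i is missing, and it is excluded. It is {b_i} ∪ R if (R, T) is an exchange of index i. It is {b_i} ∪ T if there is no such exchange.

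The member X supplies T. A proper subset τ of T is supplied unless (τ, T) is an exchange at every index other than i. There are at least two such indices, and only exceptional sets are added at more than one. So {b_i} ∪ T is critical unless i = 1 and T is exceptional.

**(d)** J = ∅ and T is a block. We show that the missing subsets are exactly the banned ones. The traces of X and P are T and T ∩ P, and neither is banned. A d-subset is added at some index exactly when it is unbanned. By (∗), a smaller subset is a trace of some 𝒜_i unless it is removed at every index.

In a nondisjunctive block this never happens: a (d − 1)-subset lies in only two d-subsets of T, so it is removed at no more than two indices. In a disjunctive block it happens for the banned set and no other, since index 1 removes nothing else from the block.

So the block of a rule has an excluded subset, and the block of a comparison has two incomparable missing subsets.

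**(e)** J = ∅ and T is not a block. Two distinct added subsets of T would share d − 1 ≥ 2 points. They would then lie in one block, which would equal T. So at most one d-subset of T is added, and at most one other is the trace of P. At least d − 1 ≥ 2 of the d-subsets are missing. ∎

*Proof of Claim 2.* Let f be admissible, and put A = f ∩ X.

If 2 ≤ |f ∩ B| ≤ d − 1, then (a) gives |f| ≤ d. If B ⊆ f, then (a) with |J| = d − 1 gives |A| ≤ 1, and (b) gives A ⊆ P. In both cases f ∈ 𝒞.

Suppose f ∩ B = {b_i}. By (c):

- every d-subset of A is added at i, or else i = 1 and the subset is exceptional;
- A ∩ E ≠ R for every exchange (R, E) of index i.

A block contains at most two of the d-sets permitted by the first condition. If A had a subset of size d + 1, its d + 1 subsets of size d would all be permitted. They pairwise share at least two points, so they would lie in a single block. This is impossible, so |A| ≤ d.

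By the second condition, A is not removed at i. If i = 1, then A is not an exceptional set R ∪ {z} either, since its trace on R ∪ {y} would be R. Hence A ∈ 𝒜_i and f ∈ 𝒞.

Finally, suppose f ∩ B = ∅. Then P ⊆ f by (b), and f satisfies all the rules on O by (d). So f = Ŝ for a solution S. ∎

*Proof of Claim 3.* Take v ∈ S₁ ∖ S₂ and w ∈ S₂ ∖ S₁. By (d), the sets Ŝ₁ and Ŝ₂ supply the only two missing subsets of the block comparing h_v and h_w. ∎

This proves Theorem 2.1.1.

**Remark 2.3.1.** The ladder and the comparisons are needed only for Claim 3. If they are omitted, 𝒞 is still closed and of dimension d, and (1), (2) and the "if" part of (3) still hold. The order on V then serves only to order the columns when d = 2.

## 2.4 Definability

**Proposition 2.4.1.** *Suppose V ⊆ ℝᵏ is semilinear and ordered lexicographically, and the rules of each kind form a semilinear set of tuples. Then 𝒞 can be taken to be a semilinear family. Its definition is computable from that of the rule system.*

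*Proof.* Each point of Z is named by one of finitely many tags and at most three elements of V. This identifies Z with a semilinear subset of some ℝⁿ. The cells, columns, blocks and exchanges are uniformly definable. We order the intermediate points of a column lexicographically.

The members of 𝒞 are P, X, a definable family of finite sets of bounded size, and, when d = 2, the sets obtained from a final segment of the ladder or of a column by adjoining the appropriate points of P and B. It therefore suffices to show that the final segments of lexicographic ℝⁿ form a semilinear family.

A final segment other than ∅ and ℝⁿ has the form {x : x₁ > a} ∪ ({a} × U). Here a is the infimum of its first coordinates, and U is a final segment of ℝⁿ⁻¹. Induction on n finishes the proof. ∎

# Chapter 3. Definability and choice

## 3.1 A family with no measurable D-maximal extension

**Theorem 3.1.1.** *For every d ≥ 2 there is a closed semialgebraic family on ℝ², of VC dimension d, each of whose D-maximal extensions has a member that is not Lebesgue measurable.*

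*Proof.* Let V = ℝ, with the Horn rules

x ∧ y → x − y,  x → 0,  1 → x,

each taken whenever its letters are distinct. The solutions are ∅, ℝ, and the additive subgroups not containing 1. Let 𝒞 be the resulting semilinear class.

Consider a D-maximal extension, and let 𝒦 be its maximal chain of solutions. Let H be the union of the members of 𝒦 other than ℝ. Then H is a solution, omits 1, and is comparable with every member of 𝒦. Hence H ∈ 𝒦, and Ĥ belongs to the extension. Maximality of 𝒦 also shows that no solution lies strictly between H and ℝ. So H is a subgroup, maximal among those omitting 1.

If x ∉ H, then 1 ∈ H + ℤx. Consequently

ℝ = H ∪ ⋃_{n ∈ ℤ∖{0}} (1 + H)/n.

Thus H is not null. By Steinhaus's theorem, a measurable subgroup of positive measure contains an interval and so equals ℝ. Therefore H is not measurable.

Moreover, H is uncountable and hence dense. For any nonempty open interval I, countably many H-translates of I cover ℝ. So H ∩ I is not measurable either.

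It remains to move 𝒞 to the plane. The domain Z has semialgebraic dimension 2. Two semialgebraic sets are in semialgebraic bijection if they have the same dimension and the same o-minimal Euler characteristic [4, Chapter 8, (2.11)]. A point has characteristic 1 and an open interval has characteristic −1. By adding finitely many points and intervals to P as spare points, we obtain a semialgebraic bijection g : Z → ℝ². Transport 𝒞 along g.

For (x, y) ∈ (3, 4) × (0, 1), let o(x, y) ∈ O be the point representing the premise x of the rule x ∧ y → x − y. The map g ∘ o is semialgebraic and injective. So it is a C¹ diffeomorphism from some open rectangle I × I′ onto an open set. In that rectangle, the preimage of g(Ĥ) is (H ∩ I) × I′. Hence g(Ĥ) is not measurable. ∎

In particular, no D-maximal extension of this family is definable in any o-minimal expansion of the real field. By Proposition 1.2.2, the hypothesis d ≥ 2 is sharp.

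## 3.2 The strength of Dudley's lemma

The *ordering principle* states that every set can be linearly ordered. Over ZF it is strictly weaker than the axiom of choice [10]. The second half of the next proof adapts the classical derivation of choice from Hausdorff's maximal principle.

**Theorem 3.2.1 (ZF).**

1. *Dudley's lemma for dimension 1 is equivalent to the ordering principle.*
2. *For each d ≥ 2, Dudley's lemma for the two dimensions 1 and d is equivalent to the axiom of choice.*

*Proof of 1.* One direction is Proposition 1.2.2. For the other, let Z be nonempty. A class containing ∅ and Z has dimension 1 exactly when it is a chain. So Dudley's lemma provides a maximal chain of subsets of Z.

Suppose no member separates the distinct points x and y. Let L be the union of the members omitting x. Then L ∪ {x} separates the two points and is comparable with every member, contrary to maximality. The chain therefore separates points, and so induces a linear order on Z.

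*Proof of 2.* Choice gives Dudley's lemma through Zorn's lemma. Conversely, let (A_i) be a nonempty family of disjoint nonempty sets. By part 1, their union V can be linearly ordered.

Take the rules a ∧ a′ → a″ for all distinct a, a′, a″ in a common A_i. A set is a solution exactly when, for each i, it contains A_i or meets A_i in at most one point. Theorem 2.1.1 and Dudley's lemma give a maximal chain 𝒦 of solutions.

Fix i, and suppose no member of 𝒦 meets A_i in exactly one point. Let L be the union of the members disjoint from A_i. Every other member contains L ∪ A_i. For any a ∈ A_i, the solution L ∪ {a} is then comparable with all of 𝒦, a contradiction.

So some member meets A_i in exactly one point. Since 𝒦 is a chain, this point does not depend on the member. This defines a choice function. ∎

## 3.3 Stable families

The example in [11, Theorem 4.2.6] is unstable, and it loses D-maximality by ceasing to be closed. Neither feature is necessary for D-maximality to depend on the model.

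**Theorem 3.3.1.** *Let d ≥ 2, and let T be the strongly minimal theory of (ℤ, s, 0), where s is the successor function.*

1. *There is a definable family of VC dimension d which is closed in every model of T, but is D-maximal only in the standard model.*
2. *In the standard model there is a closed definable family of VC dimension d with a unique D-maximal extension, and that extension is unstable.*

*Proof.* Use the construction of Remark 2.3.1.

For (1), take the rules x → s(x) and s(x) → x on a model M. The domain consists of finitely many tagged copies of M and finitely many other points. Columns are finite and can be ordered by their tags. Every member other than P and X has bounded size, and is described by tags and the successor relation. The same formulas therefore define the class in every model.

The solutions are the unions of successor orbits of M, where orbits are taken in both directions. There are only two solutions exactly when M ≅ ℤ.

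For (2), take only the rules x → s(x) on ℤ. The solutions are ∅, ℤ and the upward rays, and they form a chain. So the class of all admissible sets has dimension d and is the unique D-maximal extension. It contains an infinite chain, and is therefore unstable [11, Proposition 1.3.2]. ∎

## 3.4 Recognizing D-maximal classes

A finite class of dimension d can be tested for S-maximality by counting its members [8]. D-maximality is harder to recognize.

**Theorem 3.4.1.**

1. *For each d ≥ 2, no algorithm decides whether a closed semilinear family of VC dimension d, given by formulas without parameters, is D-maximal.*
2. *For each d ≥ 3, it is coNP-complete to decide whether a finite class, given by its incidence matrix, is D-maximal of dimension d.*

*Proof of 1.* The halting problem for two-counter machines is undecidable [13]. Given a machine with m states, put V = {1, …, m} × ℝ², and let c₀ be the initial configuration. The instructions (increment, decrement, test for zero) make sense for real counter values. They define a semilinear transition map σ on configurations with a nonhalting state.

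Take the rules c → c₀ for all c, the rules c → σ(c) wherever σ is defined, and the rules h → c for all c and all h with a halting state. Omit any rule whose two letters coincide.

Every nonempty solution contains the run from c₀. If that run halts, the solution is V. If it does not halt, the set of configurations in the run is a solution other than ∅ and V. So the class of Proposition 2.4.1 is D-maximal exactly when the machine halts.

*Proof of 2.* For fixed d, we can test in polynomial time whether the dimension is d and whether a given set is admissible. So the problem is in coNP.

Take a 3-CNF formula with three distinct variables in each clause. Let V consist of its variables and their negations, two elements ⊥ and ⊤, and an element z_c for each clause c = ℓ₁ ∨ ℓ₂ ∨ ℓ₃. Use the following rules:

- ⊥ → x for x ≠ ⊥, and x → ⊤ for x ≠ ⊤;
- ℓ ∧ ¬ℓ → ⊥ for each variable ℓ;
- ⊤ → ℓ₁ ∨ z_c and z_c → ℓ₂ ∨ ℓ₃ for each clause c.

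A solution other than ∅ and V contains ⊤ and omits ⊥. Its literals are therefore consistent and meet every clause. Conversely, a satisfying assignment gives such a solution: take ⊤, the true literals, and those z_c for which ℓ₁ is false.

The class of Section 2.3 can be listed in polynomial time. It is D-maximal exactly when the formula is unsatisfiable. ∎

# Chapter 4. Conclusion

In dimension 1, a linear order on the domain is enough to maximize a class. From dimension 2 onward, maximizing a class can amount to choosing a maximal chain of solutions of an arbitrary Horn rule system. Chapter 3 used this to show that a D-maximal extension may have to be nonmeasurable or unstable, and that its existence in general requires the full axiom of choice.

## 4.1 Open problems

Our construction in dimension 2 handles only Horn rules. We do not know whether D-maximality of finite classes of dimension 2 can be decided in polynomial time.

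We have kept the VC dimension fixed throughout. It remains open whether every semialgebraic family is contained in a semialgebraic D-maximal class, on the same domain, of some larger finite dimension.
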